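# NO poly(d)·H³/ε² ALGORITHM FOR REWARD-FREE REINFORCEMENT LEARNING IN LINEAR MDPS

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how the feature dimension $d$ and the horizon $H$ trade off in reward-free exploration of time-inhomogeneous linear MDPs. Hu, Chen and Huang (2023) gave an upper bound of $\widetilde O(d^2H^4/\epsilon^2)$ episodes and a lower bound of $\Omega(d^2H^3/\epsilon^2)$, and left open whether the extra factor $H$ can be removed. We prove that it cannot be removed completely, even if any polynomial dependence on $d$ is allowed. For $\epsilon\le1$, every $\eta>0$ and all large $H$, at least $d^2H^{13/4-\eta}/\epsilon^2$ episodes are needed already when $d=(\log H)^{O(1/\eta)}$. Moreover, any bound of the form $f(d)H^3/\epsilon^2$ must have $f(d)\ge e^{\Omega(\sqrt d)}$. Both lower bounds hold for simplex features. For simplex features we also show that $(2d+\log(H/\epsilon))^{O(d)}H^3/\epsilon^2$ episodes suffice, so in this class the cubic rate breaks down at a dimension polylogarithmic in $H$. The hard instance runs a recursive consistency check whose stack is stored in the time index rather than in the features.

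## 1 Introduction

In reward-free exploration (RFE), an agent collects episodes without seeing a reward and must afterwards return a near-optimal policy for a reward that it is given (Jin et al., 2020a). In tabular MDPs, hiding the reward costs a factor of the number of states and nothing in the horizon. The optimal dependence is $H^3$ with or without the reward (Ménard et al., 2021; Ridel & Cohen, 2026).

In linear MDPs, the leading term with a known reward is $\widetilde\Theta(d^2H^3/\epsilon^2)$ (He et al., 2023; Agarwal et al., 2023). For RFE, Hu et al. (2023) gave the bounds $\widetilde O(d^2H^4/\epsilon^2)$ and $\Omega(d^2H^3/\epsilon^2)$. In their Section 6.1, they trace the gap to the fact that an exploring agent cannot estimate the variance of a value function whose reward it has not seen. These variance functions have only $O(d)$ parameters per step. One might therefore expect to prepare for all of them at the cost of a few more powers of $d$. This suggests the following question:

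*Can RFE in linear MDPs reach the rate $H^3/\epsilon^2$ at a cost polynomial in the dimension?*

The answer is no. Our contributions, all for $0<\epsilon\le1$, are as follows.

- For fixed $\gamma>0$ and $d\ge(\ln H)^{2+\gamma}$, RFE needs $d^2H^{3+\gamma/(4\gamma+3)-o(1)}/\epsilon^2$ episodes as $H\to\infty$. Hence no algorithm uses $\mathrm{poly}(d)H^{\alpha}/\epsilon^2$ episodes with $\alpha<13/4$.
- For large $d$ and $H\ge\exp(C\sqrt d\ln d)$, RFE needs $e^{\Omega(\sqrt d)}H^3/\epsilon^2$ episodes. Both lower bounds use simplex features and at most $\sqrt H$ rewards, which may be listed before exploration begins.
- For simplex features, $(2d+\ln(H/\epsilon))^{O(d)}H^3/\epsilon^2$ episodes suffice. At constant $\epsilon$, the horizon exponent in this class is thus at most $3$ when $d=o(\ln H/\ln\ln H)$, and larger than $3$ when $d\ge(\ln H)^{2+\gamma}$.

**Notations** We write $[n]=\{1,\dots,n\}$ and use $\mathrm{dist}$ for the normalized Hamming distance. The letters $c,C$ denote positive absolute constants.

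## 2 Related Works

**RL with Linear Function Approximation** Jin et al. (2020b) gave an efficient algorithm for online learning in linear MDPs. He et al. (2023) and Agarwal et al. (2023) reached the leading regret term $\widetilde O(d\sqrt{H^3K})$ by variance-weighted regression, matching Zhou et al. (2021). Zhao et al. (2026) refined this to a variance-dependent bound. With a known reward, these results give an $\epsilon$-optimal mixture of policies after $\widetilde O(d^2H^3/\epsilon^2+\mathrm{poly}(d,H)/\epsilon)$ episodes.

**Reward-Free Exploration** RFE in linear MDPs was studied by Wang et al. (2020), Chen et al. (2021), Wagenmaker et al. (2022) and Hu et al. (2023). Wagenmaker et al. showed that it is no harder than reward-aware learning up to powers of $H$. The lower bound of Hu et al. also holds with a known reward, so it does not separate the two problems. Table 1 compares these results with ours.

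Table 1: Leading terms for RFE in time-inhomogeneous linear MDPs.

| Type | Source | Episodes | Condition |
|---|---|---|---|
| Upper | Wagenmaker et al. (2022) | $\widetilde O(d^2H^5/\epsilon^2)$ | |
| Upper | Chen et al. (2021) | $\widetilde O(d^3H^4/\epsilon^2)$ | |
| Upper | Hu et al. (2023) | $\widetilde O(d^2H^4/\epsilon^2)$ | |
| Upper | Theorem 6.1 | $(2d+\ln(H/\epsilon))^{O(d)}H^3/\epsilon^2$ | simplex features |
| Lower | Hu et al. (2023) | $\Omega(d^2H^3/\epsilon^2)$ | |
| Lower | Corollary 4.3(i) | $d^2H^{13/4-\eta}/\epsilon^2$ | $d\ge(\ln H)^{C/\eta}$, $H$ large |
| Lower | Corollary 4.3(ii) | $e^{c\sqrt d}H^3/\epsilon^2$ | $H\ge e^{C\sqrt d\ln d}$, $d$ large |

**Sources of the Techniques** Hypercube perturbations of transitions appear in Zhou et al. (2021), and waiting states in Domingues et al. (2021). Replacing several claims by one random claim is the idea behind the interactive proofs of Lund et al. (1992) and Goldwasser et al. (2008). We implement it with almost-universal hashing (Carter & Wegman, 1979).

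Our upper bound combines three known devices: the uncertainty levels of He et al. (2021), empirical-variance tests in the style of Zhang et al. (2021), and the inverse-count bonuses of Ménard et al. (2021). As in Chen et al. (2021) and Hu et al. (2023), it truncates the exploration value and leaves the exploration reward untruncated.

## 3 Preliminaries

We consider episodic MDPs with horizon $H$, a fixed initial state, finitely many actions and kernels $\mathbb P_h$. For $x=(s,a)$, we write $\mathbb P_hV(x)$ and $\mathbb V_hV(x)$ for the mean and variance of $V$ under $\mathbb P_h(\cdot\mid x)$.

**Definition 3.1 (Linear MDP).** There is a known map $\boldsymbol\phi$ from state-action pairs to the unit ball of $\mathbb R^d$ such that $\mathbb P_h(\cdot\mid x)=\langle\boldsymbol\phi(x),\boldsymbol\mu_h(\cdot)\rangle$. The unknown measures satisfy $\|\int V\,d\boldsymbol\mu_h\|_2\le\sqrt d$ whenever $|V|\le1$. A reward is admissible if $r_h=\langle\boldsymbol\phi,\boldsymbol\theta_h\rangle\in[0,1]$ and $\|\boldsymbol\theta_h\|_2\le\sqrt d$. The MDP has *simplex features* if each $\boldsymbol\phi(x)$ is a probability vector and each coordinate of $\boldsymbol\mu_h$ is a probability measure.

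This is the model of Hu et al. (2023), with their bound on $\|\boldsymbol\theta_h\|_2$ set to the usual value $\sqrt d$ (Jin et al., 2020b). With simplex features, a transition draws one of $d$ unobserved *slots* from $\boldsymbol\phi(x)$, and that slot *emits* the next state.

**Reward-Free Exploration** An algorithm explores adaptively for $K$ episodes, receives an admissible reward and returns a policy. The policy may be randomized and history-dependent. The algorithm is *$\epsilon$-correct* if, for each MDP and each reward, this policy is $\epsilon$-optimal with probability at least $7/8$.

## 4 Construction and Main Results

The instance has many decision points, each shared by $m$ tasks. Each task has its own type of action there, which reveals that task's unknown parameter about $m$ times faster than any other type. An explorer who does not know the task therefore loses a factor $m$.

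The other types are noisier because they reach the task's goal more often. We must stop an optimal policy from preferring them, using only $\mathrm{polylog}(m)$ dimensions. The following game does this.

### 4.1 A Recursive Consistency Game

Fix an integer $L\ge1$ and a multiple $q\ge16$ of $8$. Put
$$n=q/4,\qquad m=(q/8)^L,\qquad N=\lceil15qL\ln q\rceil,\qquad B=nNq .$$
Then $2^{15}\le B\le4q^3L\ln q$.

**Labels** A *label* is $u=(b_1,\dots,b_L,t)\in\mathcal U=\mathbb Z_q^L\times[m]$, and $t$ is its *type*. Write $u_{\ge l}=(b_l,\dots,b_L,t)$, so that $u_{\ge L+1}=t$. For $l\in[L]$ and $i\in[N]$, define the hash
$$\chi_{l,i}(u)=b_l+\psi_{l,i}(u_{\ge l+1})\in\mathbb Z_q,$$
with the functions $\psi_{l,i}$ given by the next lemma.

**Lemma 4.1.** *There are functions $\psi_{l,i}$ such that, whenever $u_{\ge l}\ne u'_{\ge l}$, the equality $\chi_{l,i}(u)=\chi_{l,i}(u')$ holds for at most a $2/q$ fraction of $i\in[N]$.*

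*Proof.* Choose all values independently and uniformly. If $u_{\ge l+1}=u'_{\ge l+1}$, the hashes never agree. Otherwise they agree with probability $1/q$, independently over $i$. By Chernoff's bound, a given pair fails with probability at most $e^{-N/(3q)}\le q^{-5L}$. There are at most $L|\mathcal U|^2<q^{5L}$ choices of $(l,u,u')$. ∎

**Vertices** A *vertex* of depth $l\in\{0,\dots,L\}$ is a stack $v=(v_1,\dots,v_l)$ of entries
$$v_j=(\kappa_j,i_j,z_j)\in[n]\times[N]\times\mathbb Z_q .$$
We call $\kappa_j$ a *counter*. The vertices form a $B$-ary tree whose root is the empty stack.

A label $u$ *fits* the entry $v_j$ if $\chi_{j,i_j}(u)=z_j$, and it fits $v$ if it fits every entry. Solving for $b_l,\dots,b_1$ in turn gives the following fact.

**(F)** At a vertex of depth $l$, each value of $u_{\ge l+1}$ extends to exactly one fitting label.

In particular, a leaf $y$ has exactly one fitting label $u(y,t)$ of each type $t$.

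**Moves** A *run* starts at the root. At a vertex $v$ of depth $l$, the player *announces* a fitting label $u$. A fresh uniform index $i\in[N]$ is then drawn.

1. If $l<L$, the entry $(1,i,\chi_{l+1,i}(u))$ is appended.
2. If $l=L$ and some counter is below $n$, let $j$ be the largest index with $\kappa_j<n$. The entries $v_j,\dots,v_L$ are replaced by the single entry $(\kappa_j+1,i,\chi_{j,i}(u))$.
3. Otherwise the run ends.

The counters evolve deterministically. A complete run passes through exactly one leaf for each counter sequence in $[n]^L$.

### 4.2 The Hard MDP

Assume that $0<\epsilon\le1$ and
$$d\ge16q^3L^2\ln q,\qquad H\ge(4q^4L\ln q)^L .\tag{1}$$
Set
$$R=\Big\lfloor\frac{H}{8B^L}\Big\rfloor,\qquad T=Rn^L,\qquad d_0=\lfloor d/4\rfloor,$$
$$p=\frac1{64T},\qquad \lambda=\frac1{32R},\qquad \beta=\frac{mp}{2}=\frac{2^{-L}\lambda}{4},\qquad \Delta=\frac{64\epsilon}{HT}.$$
Condition (1) gives $R\ge m$, $RB^L\ge H/16$, $T\ge2m^2$ and $\Delta\le p/2$.

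An episode contains $R$ runs, each on its own copy of the tree. The unknown parameter $\xi$ consists of a vector $\boldsymbol\xi_{y,g}\in\{\pm1\}^{d_0}$ for each of the $RB^L$ leaves $y$ and each $g\in[m]$.

**Exits** To *exit with label $u$* is to enter the absorbing location $(i,\chi_{1,i}(u))$, with $i$ uniform in $[N]$. When announcing $u$ ends a run, the agent exits with label $u$ with probability $\lambda$. Otherwise it proceeds to the next root, or to an absorbing location $\bot$ after the last run.

**Leaves and Gates** At an internal vertex, the actions are the announcements. At a leaf $y$, an action is a pair $(t,\boldsymbol a)\in[m]\times\{\pm1\}^{d_0}$. With probability $1/2$, this action announces $u(y,t)$. Otherwise the agent moves to a *gate* $(y,g)$ with $g\in\{0,\dots,m\}$. For $g\ge1$,
$$\mathbb P\big((y,g)\mid y,t,\boldsymbol a\big)=p+\beta\rho(t,g)+\frac{\Delta}{d_0}\langle\boldsymbol a,\boldsymbol\xi_{y,g}\rangle,\tag{2}$$
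where $\rho(t,g)$ is the fraction of $i$ with $\psi_{L,i}(t)\ne\psi_{L,i}(g)$. Thus $\rho(t,t)=0$, and Lemma 4.1 gives $\rho(t,g)\ge7/8$ for $t\ne g$. Gate $0$ receives the remaining probability, which is at least $1/4$.

At a gate $(y,g)$, the agent may announce any label that fits $y$. If $g\ge1$, it may instead exit with label $u(y,g)$.

**Schedule** List the vertices run by run, each tree in preorder, with siblings sorted by their last counter. The $j$-th vertex owns steps $2j-1$ and $2j$. The agent acts at this vertex at step $2j-1$ and at its gates at step $2j$. Every move leads to a later vertex, and the agent waits until that vertex's turn.

A state is a reachable pair (step, location). Action sets are padded with duplicates to a common size. The schedule takes $H_1\le4RB^L\le H/2$ steps.

**Rewards** There is one reward for each $u^*\in\mathcal U$. It is zero up to step $H_1$. At each later step it equals $1/2$ at $\bot$ and $\mathbb 1\{z=\chi_{1,i}(u^*)\}$ at the absorbing location $(i,z)$.

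### 4.3 Main Results

**Theorem 4.2 (Lower Bound).** *Let $L\ge1$, let $q\ge16$ be a multiple of $8$, let $0<\epsilon\le1$, and assume (1). Every algorithm that is $\epsilon$-correct on $d$-dimensional linear MDPs with simplex features uses*
$$K\ge2^{-34}\Big(\frac q8\Big)^L\frac{d^2H^3}{\epsilon^2}$$
*episodes. This holds even if the reward comes from a known set of size at most $\sqrt H$.*

**Corollary 4.3.** *For $0<\epsilon\le1$, every such algorithm satisfies the following.*

*(i) For fixed $\gamma>0$ and all $d\ge(\ln H)^{2+\gamma}$, we have $K\ge d^2H^{3+\frac{\gamma}{4\gamma+3}-o(1)}/\epsilon^2$ as $H\to\infty$.*

*(ii) If $d\ge C$ and $H\ge\exp(C\sqrt d\ln d)$, then $K\ge e^{c\sqrt d}H^3/\epsilon^2$.*

*Proof.* For (i), let $q$ be the largest multiple of $8$ not exceeding $(\ln H)^{\gamma/3}$, and let $L=\lfloor\ln H/\ln(q^4\ln H)\rfloor$. Then $4L\ln q\le\ln H$, which gives both parts of (1). Also
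$$L\ln(q/8)=\Big(\frac{\gamma}{4\gamma+3}-o(1)\Big)\ln H .$$
For (ii), take $q=16$ and the largest $L$ allowed by the first part of (1). Then $L=\Theta(\sqrt d)$, and the second part of (1) holds when $C$ is large. ∎

**Remark 4.4.** The bounds hold for arbitrarily small $\epsilon$. Taking $\epsilon=1/\mathrm{poly}(d,H)$ shows that the rate $\mathrm{poly}(d)H^\alpha/\epsilon^2$ with $\alpha<13/4$ remains impossible when logarithmic factors of fixed degree and an additive term $\mathrm{poly}(d,H)/\epsilon$ are allowed. In particular, RFE is strictly harder than learning with a known reward.

**Remark 4.5.** Taking $d_0=1$ leaves at most $\sqrt H$ actions, and the same proof gives Theorem 4.2 without the factor $d^2$. Allowing factors polynomial in the logarithm of the number of actions therefore does not help either.

## 5 Mechanism

We prove Theorem 4.2 in four steps.

**Step 1: Store the Stack in the Time Index**

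**Lemma 5.1.** *The instance is a $d$-dimensional linear MDP with simplex features that do not depend on $\xi$. All its rewards are admissible.*

*Proof.* Consider a step owned by a vertex $v$. Suppose that after this step the agent is headed for a vertex $v'$ of depth $l\ge1$. Let $v''$ be the vertex of its latest announcement.

The subtree of the parent of $v'$ contains both $v''$ and $v'$, and it is an interval of the schedule. It therefore contains $v$. Hence $v'=(v_1,\dots,v_{l-1},v'_l)$ is determined by the step and the pair $(l,v'_l)$.

We use four groups of slots.

1. There are $LB$ slots $(l,v'_l)$, which emit the destination just described. One further slot emits the next root or $\bot$.
2. There are $Nq$ slots that emit the absorbing locations $(i,z)$.
3. There are $Nq$ further slots $(i,z)$. At the first step of a leaf $y$, such a slot emits each gate $g\ge1$ with probability $4\beta\,\mathbb 1\{\psi_{L,i}(g)\ne z\}$.
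4. There are $2d_0$ slots $(j,\sigma)\in[d_0]\times\{\pm1\}$. At that step, such a slot emits each gate $g\ge1$ with probability $4p+4\Delta\sigma\xi_{y,g}(j)$.

Slots in the last two groups send their remaining mass to gate $0$. This is valid because $4\beta m\le1/2$, $6pm\le1/2$ and $\Delta\le p/2$. A slot that is unused at some step emits an arbitrary state of the next step. The total number of slots is at most $2LB+d/2\le d$.

The leaf action $(t,\boldsymbol a)$ puts mass $1/2$ on the outcomes of its announcement. It spreads mass $1/4$ uniformly over the slots $(i,\psi_{L,i}(t))$ of the third group, and mass $1/4$ uniformly over the slots $(j,a_j)$. This yields (2). All other transitions use only the first two groups.

Each reward is given by a vector $\boldsymbol\theta_h\in[0,1]^d$ supported on the absorbing slots and the slot for $\bot$. The norm conditions follow. ∎

**Step 2: Identify the Optimal Policy**

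Fix the reward of a label $u^*$ of type $t^*$. Write the return as $(H-H_1)(1-\text{loss})$. The loss is $0$ after an exit with label $u^*$ and $1/2$ at $\bot$. By Lemma 4.1, its expectation is at least $7/8$ after an exit with any other label.

Call a vertex and its gates *true* if $u^*$ fits the vertex. A true gate $(y,t^*)$ is *winning*. For a vertex or gate $s$, let $T(s)$ be the number of leaf actions that remain if the agent never exits, and let $R(s)$ be the number of unfinished runs. Put
$$\Theta(s)=\tfrac12(1-p-\Delta)^{T(s)}(1-\lambda)^{R(s)},\qquad\Theta(\bot)=\tfrac12 .$$
This function lies in $[1/4,1/2]$ and never decreases along a trajectory. The *gap* of an action is its excess loss when optimal play follows it.

**Lemma 5.2.** *The optimal loss is $0$ at winning gates and $\Theta(s)$ at every other true location $s$. At true locations, the gaps satisfy the following.*

*(a) Announcing $u\ne u^*$ has gap at least $2\beta$.*

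*(b) Exiting at a non-winning gate, or failing to exit at a winning gate, has gap at least $1/4$.*

*(c) At a leaf $y$, the action $(t,\boldsymbol a)$ has gap at least $\frac\beta2\mathbb 1\{t\ne t^*\}+\frac\Delta2\mathrm{dist}(\boldsymbol a,\boldsymbol\xi_{y,t^*})$.*

*Proof.* We use backward induction on the step. Let $s$ be a true internal vertex or a true gate. Announcing $u^*$ either leads to a true vertex with the same value of $\Theta$ or ends the run. In both cases the loss is $\Theta(s)$.

Suppose instead that $u\ne u^*$ is announced. We first show that, under any continuation, with probability at least $2^{-L}$ the agent never again reaches a true location in this run.

Mark the entry created by the announcement, if there is one. Whenever a later move deletes the marked entry, mark the entry that this move creates. A new mark has a smaller depth, or the same depth and a larger counter. So there are at most $nL$ marks.

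Let the first mark have depth $l$. Both $u$ and $u^*$ fit the preceding $l-1$ entries, so $u_{\ge l}\ne u^*_{\ge l}$ by (F). By Lemma 4.1, $u^*$ fails to fit the mark with probability at least $1-2/q$.

Now suppose that $u^*$ does not fit the current mark, of depth $l$. The label $u'$ whose announcement deletes this mark does fit it. Hence $u'_{\ge l'}\ne u^*_{\ge l'}$ for every $l'\le l$. So $u^*$ fails to fit the next mark with conditional probability at least $1-2/q$.

It follows that $u^*$ fits none of the marks with probability at least $(1-2/q)^{nL}\ge2^{-L}$, as claimed.

Stop the continuation at the first of the following events.

- The agent reaches a true vertex of this run. By induction, its loss from there is at least $\Theta(s)$.
- The agent exits from a gate. The label differs from $u^*$, so the loss is at least $7/8\ge\Theta(s)+\frac78\lambda$.
- The run ends. The last label differs from $u^*$. With $s^+$ the next root or $\bot$, the loss is at least $\frac78\lambda+(1-\lambda)\Theta(s^+)\ge\Theta(s)+\frac78\lambda$.

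Announcing $u$ therefore has loss at least $\Theta(s)+\frac78\lambda2^{-L}\ge\Theta(s)+2\beta$. Together with the losses of exits, this proves the statements about internal vertices and gates.

Finally, let $y$ be a true leaf, and let $\Theta'$ be the value of $\Theta$ at its gates. Then $\Theta(y)=(1-p-\Delta)\Theta'$. By (2), the loss of $(t,\boldsymbol a)$ is at least
$$\Theta'\Big(1-p-\beta\rho(t,t^*)-\frac\Delta{d_0}\langle\boldsymbol a,\boldsymbol\xi_{y,t^*}\rangle\Big)+\frac12\cdot2\beta\,\mathbb 1\{t\ne t^*\},$$
with equality when $t=t^*$. Subtracting $\Theta(y)$ and using $\Theta'\in[1/4,1/2]$ gives (c). The action $(t^*,\boldsymbol\xi_{y,t^*})$ attains $\Theta(y)$. ∎

**Step 3: Read the Parameter from a Near-Optimal Policy**

Let $Y(u^*)$ be the set of true leaves, which has size $TN^L$. For a policy $\pi$, let $P_y$ be the probability of reaching $y$. Let $\widehat{\boldsymbol a}_y$ have the conditional law of the sign vector played at $y$, given that $y$ is reached. If $P_y=0$, let it be the all-ones vector. Put $E_y=\mathbb E\,\mathrm{dist}(\widehat{\boldsymbol a}_y,\boldsymbol\xi_{y,t^*})$.

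**Lemma 5.3.** *If $\pi$ is $\epsilon$-optimal for the reward of $u^*$, then the average of $E_y$ over $Y(u^*)$ is at most $1/8$.*

*Proof.* The excess loss of $\pi$ equals its expected sum of gaps, and it is at most $2\epsilon/H$.

Call an action at a true location a *deviation* if it is described in Lemma 5.2(a) or (b), or if it is a leaf action with $t\ne t^*$. Every deviation has gap at least $\beta/2$. So a deviation occurs with probability at most
$$\frac{4\epsilon}{\beta H}\le64\Big(\frac2B\Big)^L\le\frac1{256}.$$

Until the first deviation or exit, all locations are true. The probability of a winning gate or an end-of-run exit during this period is at most $\frac32pT+\lambda R=7/128$. Hence $\sum_{y\in Y(u^*)}P_y\ge\frac{15}{16}T$.

To reach a given leaf, $L$ specified fresh indices must take prescribed values, so $P_y\le N^{-L}$. Using Lemma 5.2(c), we obtain
$$\frac1{TN^L}\sum_{y\in Y(u^*)}E_y\le\frac1{16}+\frac1T\sum_{y\in Y(u^*)}P_yE_y\le\frac1{16}+\frac{4\epsilon}{\Delta HT}=\frac18 .\qquad∎$$

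**Step 4: Bound the Information Collected in Exploration**

*Proof of Theorem 4.2.* There are $|\mathcal U|\le q^{2L}\le\sqrt H$ rewards. Draw $\xi$ uniformly. For each pair $(y,g)$, give the algorithm the reward of $u(y,g)$ after exploration, and estimate $\boldsymbol\xi_{y,g}$ by the resulting $\widehat{\boldsymbol a}_y$.

The pairs $(y,g)$ correspond bijectively to the pairs $(u^*,y)$ with $y\in Y(u^*)$. By Lemma 5.3 and $\epsilon$-correctness, the probability of misestimating a coordinate, averaged over all coordinates, is at most $1/8+1/8=1/4$.

Given the exploration data, the law of $\widehat{\boldsymbol a}_y$ depends on $\xi$ only through leaves earlier than $y$. It therefore defines a valid test between $\xi$ and the parameter $\xi'$ obtained by flipping one coordinate of $\boldsymbol\xi_{y,g}$.

Let $\overline{\mathrm{KL}}$ be the divergence between the corresponding laws of the exploration data, averaged over $\xi$, $y$, $g$ and the coordinate. Pinsker's and Jensen's inequalities give
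$$\frac14\ge\frac12\Big(1-\sqrt{\overline{\mathrm{KL}}/2}\Big),\qquad\text{so}\qquad\overline{\mathrm{KL}}\ge\frac12 .$$

The flip affects only actions $(t,\boldsymbol a)$ at $y$. It moves probability $2\Delta/d_0$ between gates $g$ and $0$. Gate $0$ has probability at least $1/4$. Gate $g$ has probability at least $p/2$, and at least $mp/4$ if $t\ne g$. Bounding the divergence by the chi-square divergence, one such action contributes at most
$$\frac{4\Delta^2}{d_0^2}\Big(\frac2p\mathbb 1\{t=g\}+\frac4{mp}+4\Big)\le\frac{8\Delta^2}{d_0^2p}\Big(\mathbb 1\{t=g\}+\frac3m\Big).$$
Whatever the action, the right side sums over $g$ to $32\Delta^2/(d_0^2p)$.

Exploration contains at most $KT$ leaf actions, and there are $mRB^L$ pairs $(y,g)$. By the chain rule,
$$\frac12\le\overline{\mathrm{KL}}\le\frac{32\Delta^2}{d_0^2p}\cdot\frac{KT}{mRB^L}=\frac{2^{23}\epsilon^2K}{d_0^2H^2\,mRB^L}.$$
The theorem follows from $d_0\ge d/8$ and $RB^L\ge H/16$. ∎

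## 6 Upper Bound and Remaining Gap

For simplex features, the cubic rate is attainable at a cost exponential in the dimension.

**Theorem 6.1 (Upper Bound).** *Let $0<\epsilon\le1$. For linear MDPs with simplex features, there is an algorithm that explores for at most $(2d+\ln(H/\epsilon))^{Cd}H^3/\epsilon^2$ episodes. With probability at least $7/8$, it returns an $\epsilon$-optimal policy for all admissible rewards simultaneously.*

*Proof Sketch.* Group state-action pairs whose features agree coordinatewise within a factor of two, ignoring tiny coordinates. There are $O(\log(dK))^d$ groups. Within a group, every value function has the same variance up to a factor of two and a negligible additive term. Regression within groups thus gives Bernstein-type errors for all rewards at once. Appendix A contains the full proof. ∎

### 6.1 Towards Minimax Optimality

Three gaps remain. We do not determine the optimal horizon exponent when the dependence on $d$ is polynomial, beyond showing that it is at least $13/4$. For simplex features, the price of the cubic rate lies between $e^{\Omega(\sqrt d)}$ and $(2d+\ln(H/\epsilon))^{O(d)}$. Finally, Theorem 6.1 needs simplex features, so the horizon exponent for general features of fixed dimension is not settled here.

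## 7 Conclusion

The horizon gap left by Hu et al. (2023) cannot be closed by an upper bound of order $H^3/\epsilon^2$ with any polynomial dependence on $d$. A linear MDP of polylogarithmic dimension can force polynomially many tasks to use different actions at the same decision point, and data collected for one task is then noisy for the others. For simplex features, our upper and lower bounds place the onset of this effect at a dimension polylogarithmic in $H$.

## A Proof of Upper Bound (Theorem 6.1)

### A.1 Notations and Preliminaries

The notation of this appendix is independent of Sections 4 and 5. We use two standard facts.

- **Freedman's inequality, with peeling.** Let $X_1,\dots,X_K$ be martingale differences bounded by $1$, with total conditional variance $v$. With probability at least $1-\delta$, we have $|\sum_iX_i|\le C(\sqrt{v\ln(2K/\delta)}+\ln(2K/\delta))$.
- **Elliptical potential lemma** (see Lemma C.6 of Hu et al., 2023). If $\|\boldsymbol x_i\|_2\le1$ and $\boldsymbol\Lambda_i=\lambda\mathbf I+\sum_{j<i}\boldsymbol x_j\boldsymbol x_j^\top$, then $\sum_{i\le K}\min\{1,\|\boldsymbol x_i\|^2_{\boldsymbol\Lambda_i^{-1}}\}\le2d\ln(1+K/(d\lambda))$.

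**Rounding** Let $\tau$ be the largest power of two not exceeding $1/(2dK)$. Round $\boldsymbol\phi$ down coordinatewise to multiples of $\tau$ to obtain $\bar{\boldsymbol\phi}$. Put $\mathcal W=(\tau\mathbb Z\cap[0,1])^d$. For $V$ with values in $[0,1]$, round $\int V\,d\boldsymbol\mu_h$ down to $\boldsymbol w_h^V\in\mathcal W$. Then
$$|\langle\bar{\boldsymbol\phi},\boldsymbol w_h^V\rangle-\mathbb P_hV|\le1/K.\tag{3}$$

**Groups** The *group* of $x$ is the vector $(\lfloor\log_2\max\{\phi_j(x),\tau\}\rfloor)_{j\in[d]}$. There are at most $M=(3+\log_2(dK))^d$ groups.

If $x$ and $x'$ share a group, then $\phi_j(x')\le2\phi_j(x)+2\tau$ for all $j$. The coordinates of $\boldsymbol\mu_h$ are probability measures, so integrating $(V-\mathbb P_hV(x))^2$ gives
$$\mathbb V_hV(x')\le2\mathbb V_hV(x)+1/K.\tag{4}$$

**Cells** For each step, group and integer $l\ge0$, we keep a *cell* of transitions $(x_i,s_i')$. Its Gram matrix is
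$$\boldsymbol\Lambda=\frac{\mathbf I}{dK}+\sum_i\bar{\boldsymbol\phi}(x_i)\bar{\boldsymbol\phi}(x_i)^\top .$$
The *level* $l_h(x)$ is the least $l$ whose cell, for step $h$ and the group of $x$, satisfies $\|\bar{\boldsymbol\phi}(x)\|^2_{\boldsymbol\Lambda^{-1}}>2^{-l}$. Each new transition is placed in the cell of its current level.

Levels never decrease. They are at most $4+\log_2(dK)$, because $\|\bar{\boldsymbol\phi}\|_2^2\ge1/(4d)$ and $\boldsymbol\Lambda\preceq2K\mathbf I$. By the elliptical potential lemma, a cell of level $l$ holds at most $2^lD$ transitions, where $D=2d\ln(1+K^2)$.

For sufficiently large constants $C_0$ and $C_1$, define
$$\iota=C_0Md^2\ln^2(2dHK),\qquad b_h(x)=C_1\iota D\big(2^{-l_h(x)}+1/K\big).$$
Write $b_h^k$ for this function at the start of episode $k$. The bound on cell sizes gives, deterministically,
$$\sum_{k\le K}\sum_{h\le H}b_h^k(x_h^k)\le HZ,\qquad\text{where } Z=(3+\log_2(dHK))^{O(d)}.\tag{5}$$

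**Consistency** Put $e_i(\boldsymbol w)=\langle\bar{\boldsymbol\phi}(x_i),\boldsymbol w\rangle-V(s_i')$. A vector $\boldsymbol w\in\mathcal W$ is *consistent with $V$ at step $h$* if, for every cell of step $h$ and every $\boldsymbol w'\in\mathcal W$,
$$\Big|\sum_i\operatorname{sgn}\langle\bar{\boldsymbol\phi}(x_i),\boldsymbol w-\boldsymbol w'\rangle\,e_i(\boldsymbol w)\Big|\le\sqrt{\iota\sum_ie_i(\boldsymbol w)^2}+\iota .\tag{6}$$
If the algorithm needs a consistent vector and none exists, it uses $\mathbf 0$.

**Exploration Phase** In episode $k$, set $U^k_{H+1}=0$. For $h=H,\dots,1$, choose $\boldsymbol w$ consistent with $U^k_{h+1}$ and put
$$Q_h^k=(1+1/H)\langle\bar{\boldsymbol\phi},\boldsymbol w\rangle+4Hb_h^k,\qquad U_h^k(s)=\min\{1,\max_aQ_h^k(s,a)\}.$$
Then act greedily with respect to $Q^k$.

**Planning Phase** Round $\boldsymbol\theta_h$ down to $\bar{\boldsymbol\theta}_h\in\tau\mathbb Z^d$, and set $\bar r_h=\max\{0,\langle\boldsymbol\phi,\bar{\boldsymbol\theta}_h\rangle\}/H$. Start from $\widehat V_{H+1}=0$. For $h=H,\dots,1$, choose $\widehat{\boldsymbol w}_h$ consistent with $\widehat V_{h+1}$ and put
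$$\widehat Q_h=\bar r_h+\langle\bar{\boldsymbol\phi},\widehat{\boldsymbol w}_h\rangle,\qquad\widehat V_h(s)=\min\{1,\max_a\widehat Q_h(s,a)\}.$$
Return the greedy policy $\widehat\pi$.

Each entry of a Gram matrix has at most $1+K/\tau^2$ possible values. All functions $U_h^k$ and $\widehat V_h$ therefore lie in a fixed finite class $\mathcal V$ with $\ln|\mathcal V|=O(Md^2\ln^2(2dK))$.

### A.2 High Probability Event

**Lemma A.1.** *With probability at least $15/16$, the following holds at all times, for all $h$ and all $V\in\mathcal V$. A consistent vector exists, and every consistent $\boldsymbol w$ satisfies*
$$|\langle\bar{\boldsymbol\phi}(x),\boldsymbol w\rangle-\mathbb P_hV(x)|\le\sqrt{b_h(x)\mathbb V_hV(x)}+b_h(x)\quad\text{for all }x.$$

*Proof.* Within a cell, put $\eta_i=\mathbb P_hV(x_i)-V(s_i')$ and $v=\sum_i\mathbb V_hV(x_i)$. The cell of a transition is determined before its next state is drawn.

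Apply Freedman's inequality, with a union bound over times, cells, $V\in\mathcal V$ and $\boldsymbol w,\boldsymbol w'\in\mathcal W$. With probability at least $15/16$, both
$$\Big|\sum_i\operatorname{sgn}\langle\bar{\boldsymbol\phi}(x_i),\boldsymbol w-\boldsymbol w'\rangle\,\eta_i\Big|\qquad\text{and}\qquad\Big|\sum_i\eta_i^2-v\Big|$$
are always at most $\sqrt{\iota v/100}+\iota/100$.

By (3), the residuals $e_i(\boldsymbol w_h^V)$ then satisfy the inequality in (6) for every one of these sign patterns. In particular, $\boldsymbol w_h^V$ is consistent. We also have $\sum_ie_i(\boldsymbol w_h^V)^2=O(v+\iota)$.

Let $\boldsymbol w$ be consistent. Put $f=\langle\bar{\boldsymbol\phi},\boldsymbol w-\boldsymbol w_h^V\rangle\in[-1,1]$ and $F=\sum_i|f(x_i)|$. Apply (6) to the residuals of both vectors, with the signs of $f(x_i)$. Since $f^2\le|f|$, we get $F=O(\sqrt{\iota(F+v)}+\iota)$. Hence $F=O(\sqrt{\iota v}+\iota)$.

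Fix $x$, and let $\sigma^2=2\mathbb V_hV(x)+1/K$. By (4), the cell of level $l$ in the group of $x$ has $v\le2^lD\sigma^2$. Its value of $F$ is therefore at most $2^l\kappa_l$, where
$$\kappa_l=C\big(\sqrt{\iota D\sigma^22^{-l}}+\iota2^{-l}\big).$$

Let $\delta_l$ be the supremum of $|f|$ over pairs in this group whose current level is at least $l$. Every sample in the cell of level $l$ is such a pair. Pairs of level at least $l+1$ satisfy $\|\bar{\boldsymbol\phi}\|^2_{\boldsymbol\Lambda^{-1}}\le2^{-l}$ for this cell. The Cauchy–Schwarz inequality gives
$$\delta_{l+1}^2\le2^{-l}\big(1/K+\delta_l2^l\kappa_l\big)\le\kappa_l^2+\delta_l\kappa_l .$$
Since $\delta_0\le1\le\kappa_0$ and $\kappa_l\le2\kappa_{l+1}$, induction yields $\delta_l\le5\kappa_l$. Taking $l=l_h(x)$ and using (3) proves the lemma when $C_1$ is large. ∎

### A.3 Upper Bounding the Exploration Error

Work on the event of Lemma A.1. For $U$ with values in $[0,1]$ we have $\mathbb V_hU\le\mathbb P_hU$. The error in the lemma is then at most $\mathbb P_hU/(2H)+\frac32Hb_h$. Consequently
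$$\mathbb P_hU^k_{h+1}+Hb_h^k\le Q_h^k\le(1+1/H)^2\,\mathbb P_hU^k_{h+1}+7Hb_h^k.\tag{7}$$

Let $X_k$ be the expectation of $\sum_hb_h^k(x_h^k)$ given the earlier episodes. Unrolling the right inequality of (7) gives $U_1^k(s_1)\le7e^2HX_k$. By (5) and Markov's inequality, $\sum_kX_k\le16HZ$ with probability at least $15/16$. On both events, some episode $k$ has
$$U_1^k(s_1)\le\zeta:=112e^2H^2Z/K .$$

Fix this $k$. Along a trajectory, let $h_0$ be the first step with $U_h^k(s_h)=1$, or $H+1$ if there is none. Let $b_h\le b_h^k$ be the final bonus. The left inequality of (7) gives, for every policy $\pi$,
$$H\,\mathbb E_\pi\sum_{h<h_0}b_h(x_h)+\Pr\nolimits_\pi(h_0\le H)\le\zeta.\tag{8}$$

### A.4 Proof of Theorem 6.1

Fix any admissible reward. Put $\varepsilon_h=|\langle\bar{\boldsymbol\phi},\widehat{\boldsymbol w}_h\rangle-\mathbb P_h\widehat V_{h+1}|$ and $\mathcal E_\pi=\mathbb E_\pi\sum_{h<h_0}\varepsilon_h(x_h)$.

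For every $x=(s,a)$ we have $\widehat V_h(s)\ge\mathbb P_h\widehat V_{h+1}(x)-\varepsilon_h(x)$. Hence
$$\mathbb V_h\widehat V_{h+1}(x)\le\mathbb P_h(1-\widehat V_{h+1})^2(x)-(1-\widehat V_h(s))^2+2\varepsilon_h(x).$$
By telescoping, the expected sum of these variances before $h_0$ is at most $1+2\mathcal E_\pi$. Lemma A.1, the Cauchy–Schwarz inequality and (8) now give
$$\mathcal E_\pi\le\sqrt{(1+2\mathcal E_\pi)\zeta/H}+\zeta/H .$$
Therefore $\mathcal E_\pi=O(\sqrt{\zeta/H}+\zeta/H)$ for every $\pi$.

Let $V^*$ and $V^{\widehat\pi}$ be value functions for $\bar r$, which take values in $[0,1]$. At the actions of an optimal policy and of $\widehat\pi$, respectively,
$$(V_h^*-\widehat V_h)_+\le\varepsilon_h+\mathbb P_h(V^*_{h+1}-\widehat V_{h+1})_+,$$
$$\widehat V_h-V_h^{\widehat\pi}\le\varepsilon_h+\mathbb P_h(\widehat V_{h+1}-V^{\widehat\pi}_{h+1}).$$
Unroll both inequalities up to $h_0$ and use (8). This gives $V_1^*(s_1)-V_1^{\widehat\pi}(s_1)=O(\sqrt{\zeta/H}+\zeta)$.

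Since $|\bar r_h-r_h/H|\le\tau/H$, the sub-optimality for the original reward is
$$O\Big(\sqrt{H^3Z/K}+H^3Z/K\Big).$$

Put $X=2d+\ln(H/\epsilon)$ and $K=\lfloor X^{Cd}H^3/\epsilon^2\rfloor$. Then $\log_2(dHK)=O(CX^2)$, so $Z\le X^{O(d\log C)}$. For a large enough constant $C$, the sub-optimality is at most $\epsilon$. The two events used above do not depend on the reward, and they hold together with probability at least $7/8$. ∎
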